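# Mean-Based Defections Improve the Collusive Price Bound by Only a Factor of $e$

Claude

*Autonomous unpublished manuscript*

## Abstract

When $M\ge2$ sellers in a repeated pricing game replace their AI agents with no-regret learning, the market price falls to at most $M/e^{M-1}$ (Collina, Arunachaleswaran and Jagadeesan, 2025). The matching example uses purpose-built learners. By contrast, mean-based learners such as Hedge reach competitive prices when left to themselves. We show that for these learners the bound improves by a factor of $e$ as $M$ grows, and by no more. First, mean-based no-regret defectors force the price down to $M^{M/(M-1)}e^{-M}$, whatever the other sellers do. Second, we construct an equilibrium in which one remaining AI agent holds the price at $Me^{-M}/(1+O(1/M))$ against *all* mean-based defectors who learn from a sales history inherited from their agents. With $K$ prices, the construction lasts for $\exp(K^{1-\gamma})$ rounds for any fixed $\gamma>0$, and this exponent is optimal.

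## 1 Introduction

Sellers who delegate pricing to AI agents may end up charging collusive prices. One hope is that such arrangements unravel once a few sellers take their pricing back. Collina, Arunachaleswaran and Jagadeesan (2025) make this hope precise in a repeated Bertrand game. AI agents follow an equilibrium, and humans *defect* from it to no-regret strategies. With $M\ge2$ defectors, the market price is asymptotically at most $M/e^{M-1}$.

That bound is tight for learners designed around a particular coarse correlated equilibrium. Many common learning rules are instead *mean-based*: they favor whichever price would have earned the most so far. Hedge and Follow the Leader are examples. On a fixed price grid, such learners undercut one another until the price is competitive. One might therefore expect a far stronger bound for them, perhaps a price of zero as soon as $M=2$.

In this work, we determine how much stronger the bound becomes on fine price grids. We allow the defection to take place after a vanishing fraction of the game, so that each human inherits a short record of past demand. The resulting strategies still have no regret.

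Our main finding is that the worst-case price is $(1+o_M(1))\,Me^{-M}$ for *every* choice of mean-based no-regret algorithms.

- **Upper bound (Theorem 3.3).** Against arbitrary other sellers, the price is at most $M^{M/(M-1)}e^{-M}+o(1)$. This is below $M/e^{M-1}$ for all $M\ge2$. For two defectors it replaces $2/e\approx0.74$ by $4/e^2\approx0.54$.
- **Construction (Theorem 3.5).** A single equilibrium keeps the price at least $Me^{-M}/(1+C/M)$, where $C$ is an absolute constant. It does not depend on who defects or on which mean-based algorithms they use.

In the construction, the AI agents offer rare discounts before anyone defects. These leave each seller with a slightly different record. After the defection, one agent uses the differences to make the humans take turns selling, and it renews the differences as fast as they are used up. It does so only by posting its own price.

We also show that the two main hypotheses cannot be dropped. The price is competitive if identical learners start with no history (Proposition 3.2), or if the horizon is much longer than exponential in the number of prices (Proposition 4.1).

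### 1.1 Related work

**No-regret dynamics in pricing games.** Nadav and Piliouras (2010) show that coarse correlated equilibria can support high prices. The constant $M/e^{M-1}$ comes from Feldman, Lucier and Nisan (2016). Collina et al. (2025) extend it to markets with arbitrary additional sellers (their Theorem 3.6 and Proposition 3.7), and Maiti et al. (2026) prove exponential decay for general demand. We use the equal-revenue calculation from this line of work. We also borrow from Collina et al. the device of responding differently to one deviation and to several.

**Mean-based learners.** Convergence to competitive outcomes on a fixed grid is proved by Deng et al. (2022), Bichler et al. (2024) and Arunachaleswaran et al. (2025). Nisan and Zerah (2026) treat a wider class of learners and logit demand. Kolumbus and Nisan (2022) constrain the limits that mean-based play can have. Lemma 3.1 and Proposition 4.1 are quantitative forms of the elimination argument in these papers. The time bound of Deng et al. is exponential in the grid size, and Wu, Xu and Yao (2022) exhibit exponentially slow elimination in other games. Our focus is the price that a strategic competitor can sustain before elimination is complete.

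**Manipulating learners.** Exploiting a mean-based learner through its cumulative rewards is an idea of Braverman et al. (2018), developed by Deng, Schneider and Sivan (2019). Cai et al. (2023) treat several buyers facing an auctioneer who designs the mechanism. Collina et al. (2026) study when several learners are jointly non-manipulable. Our manipulator is an ordinary seller in a fixed game. The price path it induces resembles the Edgeworth cycles of Maskin and Tirole (1988).

## 2 Model

### 2.1 Repeated pricing game

We use the game of Collina et al. (2025). There are $N$ sellers and $T$ rounds. Prices lie in $\{0,\iota,2\iota,\dots,1\}$, where $\iota=1/K$. In each round, every seller chooses a price distribution and prices are drawn independently. The lowest-priced sellers split one unit of demand equally, at zero cost.

A strategy maps all sellers' past distributions to a new distribution. A profile is an *$\epsilon$-approximate equilibrium* if no unilateral change of strategy raises a seller's average expected payoff by more than $\epsilon$.

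### 2.2 Mean-based defections

Seller $i$'s *rival price* is the lowest price posted by anyone else. Let $\mathrm{sh}_{i,t}(q)$ be the share of demand that $i$ would have received in round $t$ by posting $q$. It is nonincreasing in $q$. Define
$$G_{i,t}(q)=\sum_{t'\le t}\mathbb E[\mathrm{sh}_{i,t'}(q)],\qquad R_{i,t}(q)=q\,G_{i,t}(q),\qquad V_{i,t}=\max_q R_{i,t}(q).$$
We call $R_{i,t}(q)$ the *score* of $q$, and omit $t$ when it is clear.

**Definition 2.1.** Let $\Gamma\ge1$. A price $q$ is *plausible* for $i$ in round $t$ if $R_{i,t-1}(q)\ge V_{i,t-1}-\Gamma$. A *$(\Gamma,\tau)$-defection* follows the seller's original strategy through round $\tau$. In each later round, it puts probability at most $\Gamma/T$ on implausible prices.

This is the mean-based property of Braverman et al. (2018), whose $\gamma$-mean-based algorithms satisfy it with $\Gamma=(K+1)\gamma T$. Follow the Leader has $\Gamma=1$. Hedge with the usual learning rate has $\Gamma=O(\sqrt T\ln(KT))$. Following the original strategy for $\tau$ rounds adds at most $\tau$ to an algorithm's regret. We refer to the defectors as *humans*.

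### 2.3 Market price

The market price $\mathrm{Price}(\mathcal S)$ is the expected lowest price, averaged over the rounds. We write $\mathrm{DefectedPrice}$ for its value when a set $I$ of $M\ge2$ sellers defects. Throughout, $N$ is fixed, $T\to\infty$, and $K,\Gamma,\tau$ may depend on $T$.

## 3 Main Results: Defections to mean-based strategies

We first explain why high prices are hard to sustain (Section 3.1). We then give the upper bound (Section 3.2) and the construction (Section 3.3).

### 3.1 Warmup

For $t>\tau$, let $H_t$ be the highest price that is plausible for some human in some round $t'\ge t$. This sequence is nonincreasing. While it stays constant, some human's best score barely grows.

**Lemma 3.1.** *Let $(t',t'']$ be a maximal interval of rounds on which $H_t=m\iota$, where $m\ge3$. Some human $j$ satisfies*
$$V_{j,t''}\le\tfrac{m-1}{m-2}\,(V_{j,t'}+7\Gamma).$$

If all humans have the same scores, the lemma restrains all of them at once.

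**Proposition 3.2.** *Let $\tau=0$ and $K\Gamma=o(T)$. Suppose that all humans make $(\Gamma,0)$-defections using the same map from their own past expected payoff vectors to a distribution. Then $\mathrm{DefectedPrice}\le 2/K+o(1)$, whatever the other sellers do.*

Both proofs are in Appendix A.1. To sustain a high price, the AI agents must therefore keep the humans different from one another and keep changing which of them prices highest.

### 3.2 Upper bound: a lower price for every $M$

**Theorem 3.3.** *Let $M\ge2$ sellers make $(\Gamma,\tau)$-defections with regret $r(T)$ from any strategy profile. If $K\to\infty$ and $K\Gamma+\tau+r(T)=o(T)$, then*
$$\mathrm{DefectedPrice}\le M^{M/(M-1)}e^{-M}+o(1).$$

**Proof ideas.** Let $\Phi(z)$ be the average probability that the lowest price exceeds $z$. The bound $M/e^{M-1}$ follows from the first inequality below. The second is new, and it excludes the atom at price $1$ in the equal-revenue distribution.

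**Lemma 3.4.** *For every grid price $z>0$,*
$$MT\,\Phi(z)\le \frac1z\sum_{j\in I}V_{j,T},\qquad (M-1)T\,\Phi(z)\le\Big(\frac1z-1\Big)\sum_{j\in I}V_{j,T}+M\Big(\frac{2K\Gamma}z+\Gamma+\tau\Big).$$

The proof examines the last round in which each high price is plausible for a human. Until that round, the human cannot have lost many sales just below that price. The details are in Appendix A.2.

### 3.3 An asymptotically optimal construction

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Fix $N\ge3$ and $\alpha\in(0,1)$. For all sufficiently large $T$ and all $K\ge(\ln T)^{1+\alpha}$, there is a $1/T$-approximate equilibrium $\mathcal S^*$ with $\mathrm{Price}(\mathcal S^*)=1-o(1)$ such that, whenever any $M$ sellers make $(\Gamma,\tau)$-defections with $2\le M<N$ and $K\Gamma T^{\alpha}\le\tau\le T/\ln T$,*
$$\mathrm{DefectedPrice}\ \ge\ \frac{Me^{-M}}{1+C/M}.$$

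**Proof ideas.** One agent, the *leader*, runs a sequence of cycles. At any time, all humans but one are parked near price $1$. The remaining human sells at a *level* that only that human finds attractive. The levels descend from about $1$ to about $e^{-M}$ in a cycle, and their owners rotate. Three ideas make the cycle repeatable.

First, while one human sells cheaply and the others are parked, the leader can raise its own price. This changes only the selling human's scores. The leader uses it to send that human back to the top and to prepare that human's levels for the next cycle.

Second, the lowest levels have no lower level from which to be prepared. The leader therefore staggers the humans' best scores early in each cycle. It can then draw them, one at a time, down to a common *base* price.

Third, a price at which a human has just sold remains almost optimal, so a return to high prices would immediately revive it. The leader lets each human sell very briefly at the top, which creates a small cushion. It then enlarges the cushion through geometrically growing turns.

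The full proof is in Appendix B.

**Implications of Theorems 3.3 and 3.5.** Fix any mean-based no-regret algorithms and parameters as in Theorem 3.5. Hedge with $(\ln T)^2\le K\le T^{1/4}$ and $\tau=\lceil T^{0.9}\rceil$ is one example. The highest defected price over all $1/T$-approximate equilibria lies between
$$(1-O(1/M))\,Me^{-M}\qquad\text{and}\qquad\big(1+O(\ln M/M)\big)\,Me^{-M}.$$
Its ratio to $M/e^{M-1}$ thus tends to $1/e$, whichever of these algorithms the humans choose.

## 4 Extension: very long horizons

Theorem 3.5 covers horizons up to $\exp(K^{1/(1+\alpha)})$. No behavior of the AI agents can last much longer.

**Proposition 4.1.** *There is a constant $C_N$ such that, after $M\ge2$ sellers make $(\Gamma,\tau)$-defections from any profile,*
$$\mathrm{DefectedPrice}\le \frac2K+(C_NK)^K\,\frac{K\Gamma+\tau}{T}.$$

The proof is in Appendix C. Suppose that $\Gamma,\tau\le T^{1-\Omega(1)}$. The price is then competitive when $K\le(\ln T)^{1-\alpha}$, while Theorem 3.5 keeps it bounded away from zero when $K\ge(\ln T)^{1+\alpha}$. This reconciles our construction with the convergence theorems for fixed grids.

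## 5 Discussion

Convergence in self-play says little about the protection that a learning rule offers in a market containing a strategic agent. For mean-based rules, the worst-case price is within a constant factor of the worst case for arbitrary no-regret rules. The inherited data also matter. Identical Hedge learners restore competition if they discard their agents' records, but can be steered if they keep them.

**Limitations.** We have not optimized $C$. For small $M$ our lower bound is a very small positive constant, and the exact worst-case price for fixed $M$ remains open. The construction assumes that the humans defect in the same round. As in the underlying model, sellers observe distributions, and behavior off the equilibrium path need not be a best response. We do not treat staggered defections or bandit feedback.

## References

- E. R. Arunachaleswaran, N. Collina, S. Kannan, A. Roth, J. Ziani. Algorithmic collusion without threats. ITCS, 2025.
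- M. Bichler, J. Durmann, M. Oberlechner. Online optimization algorithms in repeated price competition: Equilibrium learning and algorithmic collusion. arXiv, 2024.
- M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. Selling to a no-regret buyer. EC, 2018.
- L. Cai, S. M. Weinberg, E. Wildenhain, S. Zhang. Selling to multiple no-regret buyers. arXiv:2307.04175, 2023.
- N. Collina, E. R. Arunachaleswaran, M. Jagadeesan. Breaking algorithmic collusion in human-AI ecosystems. arXiv, 2025.
- N. Collina, E. J. Fullerton, J. Liu, S. M. Weinberg. Non-manipulability and approachability beyond two-player games. arXiv:2611.33562, 2026.
- X. Deng, X. Hu, T. Lin, W. Zheng. Nash convergence of mean-based learning algorithms in first price auctions. WWW, 2022.
- Y. Deng, J. Schneider, B. Sivan. Strategizing against no-regret learners. NeurIPS, 2019.
- M. Feldman, B. Lucier, N. Nisan. Correlated and coarse equilibria of single-item auctions. WINE, 2016.
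- Y. Kolumbus, N. Nisan. Auctions between regret-minimizing agents. WWW, 2022.
- A. Maiti, J. Liu, K. Jamieson, L. J. Ratliff. Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620, 2026.
- E. Maskin, J. Tirole. A theory of dynamic oligopoly, II. Econometrica, 1988.
- U. Nadav, G. Piliouras. No regret learning in oligopolies: Cournot vs. Bertrand. SAGT, 2010.
- N. Nisan, E. Zerah. Domination-avoiding learning agents cannot collude. arXiv:2606.01275, 2026.
- J. Wu, H. Xu, F. Yao. Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms. COLT, 2022.

## A Omitted Proofs from Sections 3.1 and 3.2

A price that is plausible in round $t$ has score at least $V_{j,t}-2\Gamma$ at the end of that round. We use this fact in both subsections.

### A.1 Proofs of Lemma 3.1 and Proposition 3.2

*Proof of Lemma 3.1.* The price $H=m\iota$ is plausible for some human $j$ in round $t''$. Let $X$ be the increase of $G_j(H)$ over the interval, and fix another human. Unless that human posts an implausible price, it posts at most $H$, and then $\mathrm{sh}_j(H-\iota)\ge2\,\mathrm{sh}_j(H)$. At time $t''$ we therefore have $G_j(H-\iota)\ge G_j(H)+X-\Gamma$.

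Since $R_j(H)\ge R_j(H-\iota)-2\Gamma$, it follows that $(H-\iota)X\le\iota G_j(H)+3\Gamma$. Hence $HX\le V_{j,t''}/(m-1)+5\Gamma$. Substituting into $V_{j,t''}\le V_{j,t'}+HX+2\Gamma$ proves the lemma. ∎

*Proof of Proposition 3.2.* By induction, all humans choose the same distribution in each round and have the same scores. Fix $z\in(0,1)$ and let $m_0=\max(3,\lceil zK\rceil)$. Then $\prod_{m=m_0}^K\frac{m-1}{m-2}\le3/z$. By Lemma 3.1, the common best score is at most $21K\Gamma/z$ at the last round with $H_t\ge m_0\iota$.

Each round with lowest price at least $m_0\iota$ adds at least $z/N$ to the score of $m_0\iota$. So the expected number of such rounds up to that time is $O(K\Gamma/z^2)$. Afterwards it is at most $\Gamma$. The market price is thus at most $\max(z,2/K)+o(1)$, and $z$ was arbitrary. ∎

### A.2 Proofs of Lemma 3.4 and Theorem 3.3

*Proof of Lemma 3.4.* The first inequality follows from $V_{j,T}\ge R_{j,T}(z)\ge zT\Phi(z)$.

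For the second, fix $j$. For $t>\tau$, let $H_{j,t}$ be the highest price plausible for $j$ in some round $t'\ge t$. Let $H^1>\dots>H^m$ be its values above $z$, and set $H^{m+1}=z$. Let $t_a$ be the last round with $H_{j,t}=H^a$. Since $H^a$ is plausible in round $t_a$,
$$G_{j,t_a}(H^{a+1})-G_{j,t_a}(H^a)\le V_{j,T}\Big(\frac1{H^{a+1}}-\frac1{H^a}\Big)+\frac{2\Gamma}z.$$
Sum over $a$. The terms belonging to each round are nonnegative and telescope, so
$$\sum_{t>\tau:\ H_{j,t}>z}\mathbb E\big[\mathrm{sh}_{j,t}(z)-\mathrm{sh}_{j,t}(H_{j,t})\big]\le V_{j,T}\Big(\frac1z-1\Big)+\frac{2K\Gamma}z.$$

Suppose that the lowest price in a round $t>\tau$ exceeds $z$ and that $j$'s price $p_j$ is plausible. Then $z<p_j\le H_{j,t}$, so the round appears in the sum, and the bracket is at least $1-\mathrm{sh}_{j,t}(p_j)$. Implausible prices and the first $\tau$ rounds cost at most $\Gamma+\tau$. Finally, sum over $j$ and use $\sum_{j\in I}(1-\mathrm{sh}_{j,t}(p_j))\ge M-1$. ∎

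*Proof of Theorem 3.3.* Let $P>0$ be a limit point of the defected price. Total payoff equals the market price, so the regret bound gives $\frac1T\sum_jV_{j,T}\le P+o(1)$ along the subsequence. The market price equals $\iota\sum_z\Phi(z)$. Lemma 3.4 and dominated convergence yield
$$P\le\int_0^{P/M}dz+\int_{P/M}^{1/M}\frac{P}{Mz}\,dz+\int_{1/M}^1\frac{P(1/z-1)}{M-1}\,dz=\frac PM\ln\frac1P+\frac{P\ln M}{M-1}.$$
This rearranges to $P\le M^{M/(M-1)}e^{-M}$. ∎

## B Proof of Theorem 3.5

We first assume $M\ge M_0$ for a large absolute constant $M_0$, and remove this assumption in Appendix B.5. Inequalities involving only $M$ are asserted for $M\ge M_0$. We then take $T$ large in terms of $N$ and $\alpha$. Set
$$\varepsilon=M^{-2},\qquad g=1+1/M,\qquad L=\ln\ln T,$$
$$\eta=L^{-1},\qquad \xi=L^{-3},\qquad\omega=1/\lceil L^4\rceil,\qquad\kappa=L^{-6},\qquad\theta=L^{-7},$$
$$d=\iota\lceil K/(\ln T)^{1+\alpha}\rceil,\qquad\delta=d/\theta,\qquad\sigma=\delta/M^3.$$
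Constants in $O(\varepsilon)$ and $O(1/M)$ are absolute, while other constants may depend on $N$. A quantity is *negligible* if its size is at most $L^{O(1)}(\ln T)^{-\alpha}$.

### B.1 The equilibrium

Split $[0,1]$ into intervals of length $\omega$. Label them cyclically by $0,1,\dots,N$, so that the last has label $0$. Let $\varphi_j(q)$ be the distance from $q$ to the complement of the intervals labelled $j$.

On the equilibrium path, seller $j$ always uses the distribution with CDF $F_j(q)=\eta(q+\varphi_j(q))$ at grid prices $q<1$. Consider the first round in which some sellers choose other distributions.

- If exactly one seller does so, all others post $0$ from then on.
- If several do so, the lowest-indexed remaining seller becomes the leader and follows Appendix B.3. The other remaining sellers post $1$.

A unilateral deviation gains at most $1$ in total, so this is a $1/T$-approximate equilibrium. Its market price is at least $(1-\eta)^N$.

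At time $\tau$, we have $G_j(q)=\tau\prod_{j'\ne j}(1-F_{j'}(q))+O(\iota\tau)$ for $0<q<1$. Write $G^\circ(q)=\tau(1-\eta q)^{N-1}$. The inherited history has three properties.

- **(H1)** $G_j(q)-G_j(q')\le4N\eta\tau(q'-q)$ for $0<q<q'<1$.
- **(H2)** $G_j(q)=G^\circ(q)+O(\iota\tau)$ for $q<1$ in intervals labelled $j$ or $0$. Within $\iota$ of the middle half of any other interval, $G_j(q)\le G^\circ(q)-\eta\omega\tau/8$.
- **(H3)** The score of $1-\iota$ is the same for all sellers and equals $(1-o(1))\tau$. Also, $G_j(1)\le G_j(1-\iota)/2$.

Thus $1-\iota$ is the only plausible price, and all humans are detected in round $\tau+1$. We number them $1,\dots,M$ and rename the labels accordingly.

**Units.** The leader runs a set-up phase and then a sequence of cycles. Each cycle multiplies the humans' common best score by $1+\theta$. Within a cycle, we measure time, $G$ and $R$ in units of $\theta$ times that score. The best score therefore goes from $V=1/\theta$ to $V+1$. Note that $dV=\delta$, and that there are $O(\theta^{-1}\ln T)$ cycles.

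**Suppressed errors.** We calculate as if humans never posted implausible prices, durations did not need rounding, and round $\tau+1$ did not occur. Implausible prices have total probability at most $M\Gamma$ over the game. The leader works from the true scores in every turn, so errors in its targets do not accumulate across cycles. The suppressed errors are therefore at most $L^{O(1)}\Gamma$ rounds, which is below $\iota T^{-\alpha/2}$ units. Every price that we declare implausible is beaten by at least $\iota T^{-o(1)}$ units.

### B.2 The schedule of a cycle

**Gains.** A cycle has turns $k=1,\dots,n+M$. Turn $k$ is *owned* by the human $i\equiv k\pmod M$, and raises that human's best score by a *gain* $a_k$.

Choose a multiple $k_1$ of $M$ with $\varepsilon g^{-k_1}\in[M^4\delta,3M^4\delta]$, so that $k_1=O(L)$. Let $k_2=k_1+M(M^2-5)$ and $n=k_2+M\lceil L^2\rceil$. Define
$$a_k=\begin{cases}\varepsilon g^{k-k_1}&k\le k_1,\\ \varepsilon&k_1<k\le k_2,\\ \max(\varepsilon g^{k_2-k},\xi)&k_2<k\le n.\end{cases}$$
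Each human's gains sum to $1-5\varepsilon$ in the middle range, and to at most $2\varepsilon$ in each of the other two. Choose $a_{n+i}\in[\varepsilon,5\varepsilon]$ so that human $i$'s gains sum to $1$.

Let $v_k$ be the total gain of the owner of turn $k$ through that turn, with $v_k=0$ for $k\le0$. We call turns $k_1+1,\dots,k_1+M$ *base turns*, and turns $n+1,\dots,n+M$ *reset turns*.

**Levels.** Put $s_0=g$ and
$$s_k=\frac{s_{k-1}+\xi_k}{1-(1+\varepsilon)a_k},\qquad x_k=\frac1{s_k},\qquad D_k=(1+\varepsilon)a_ks_k.$$
Then $s_k=s_{k-1}+\xi_k+D_k$. We choose $\xi_k\in[\xi,2\xi]$ so that the *level* $x_k$ is a grid price in the middle half of an interval labelled by its owner. This is possible because $\xi\gg\omega\gg\iota$. Levels with $k\le n$ are *sweep levels*, and the rest are *reset levels*.

Let $s_*=s_{n+M}$. The *base price* $b$ is a grid price within $O(\omega)$ of $(1-1/M)/s_*$, in the middle half of an interval labelled $0$.

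**Margins.** Put $\mu_k=\sigma\max(M^{-3k},g^{k-n})$ for $k\le n$, and $\mu_k=\sigma$ for $k>n$. All margins lie between $T^{-o(1)}$ and $\sigma$.

We will use four facts.

- **(F1)** We have $a_k\le\ln(s_k/s_{k-1})\le(1+O(\varepsilon))a_k+2\xi$. Hence $e^M\le s_*\le(1+O(1/M))e^M$. Also, $s_k\le2$ for $k\le k_1+M$, and $s_k\ge e^{M-1}$ for $k>k_2$.
- **(F2)** For $k_1-M\le k<k_1+M$, we have $v_{k+1}-v_k\ge\varepsilon/(3M)$. Indeed, this difference is a sum of nonnegative terms $a_{j+1}-a_j$, one of which has $k_1-M\le j<k_1$.
- **(F3)** Any two humans' completed gains differ by $O(\varepsilon)$ at all times. This holds because $a_1,\dots,a_n$ is unimodal and all gains are at most $5\varepsilon$.
- **(F4)** We have $x_k\sum_{k<j<k+M}3M\mu_j\le\mu_k/3$, where $j$ ranges over turns of the cycle. For $k\le k_2$, use $\mu_j\le\mu_k/M^3$. For $k>k_2$, use $\mu_j\le e\mu_k$ and $x_k\le e^{1-M}$.

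**The plan.** In a base turn, the owner will spend time $f_k=2\varepsilon^2s_k$ out of $D_k$ selling near $b$. That time adds nothing to the other humans' scores at any level. Accordingly, let $D_{ik}=D_k-f_k$ if $k$ is a base turn not owned by $i$, and $D_{ik}=D_k$ otherwise. In all cases, $D_{ik}\ge(1-\varepsilon)a_ks_k$.

For a level $l$ owned by $i$, and for $k\le l$, define
$$\Pi_l(k)=s_l(V+v_l-\mu_l)-\sum_{j=k}^lD_{ij},\qquad c_i=s_{n+i}-\sum_{j=1}^{n+i}D_{ij}\in[1,2].$$
Here $\Pi_l(k)$ is the planned value of $G_i(x_l)$ at the start of turn $k$. For a reset level, $\Pi_l(1)=s_l(V-\sigma)+c_i$. The extra $c_i$ will be supplied in $i$'s base turn.

**Lemma B.1.** *Let $k\le l$ be turns of the same human, with $l\le n$ or $k>k_1+M$. For all $j\le\min(k+1,l)$,*
$$x_l\Pi_l(j)\le V+v_{k-M}-\varepsilon a_l.$$

*Proof.* Since $\Pi_l(j)$ increases with $j$, it suffices to treat the largest $j$. The case $k=l$ follows from $x_lD_l=(1+\varepsilon)a_l$. For $k<l$, let $i$ be the owner and put
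$$A=\sum_{k<j<l}a_j,\qquad Q=x_l\sum_{k<j<l}D_{ij},\qquad Y=v_{l-M}-v_{k-M}.$$
By the case $k=l$, the claim holds whenever $Q\ge Y$. Each gain counted in $Y$ is followed by $M-1$ gains, each at least $1/e$ times as large. So $Y\le3A/M$.

Take the shortest final segment of $(k,l)$ with total gain at least $\min(A,1)$. By (F1), its turns satisfy $s_j\ge e^{-2}s_l$. Hence $Q\ge\min(A,1)/15$, which settles the case $A\le M/45$.

If $A>M/45$, then
$$x_l\sum_{k<j\le l}D_{ij}\ge x_l(s_l-s_k-1)\ge1-2e^{-M/45}.$$
The hypothesis gives $v_l-v_{k-M}\le1-\varepsilon$. Therefore $x_l\Pi_l(k+1)\le V+v_{k-M}-\varepsilon+2e^{-M/45}$, which suffices. ∎

### B.3 The leader's strategy

The leader *caps at $q$* by posting $q+\iota$. If the other humans price above $q$, this raises $G_i(q')$ at rate $1$ for all $q'\le q$. It raises $G_i(q+\iota)$ at rate at most $1/2$, and leaves higher prices unchanged. Define
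$$B=b\cdot\big(G^\circ(b)+\text{time since the defection}\big).$$

Each human has a *parking price*, initially $1-\iota$. In turn $k$, the owner $i$ receives a new parking price $h_k$, which is $d$ below the lowest one used so far. The total descent over the game is negligible.

A turn consists of the following caps, in increasing order.

| Turn | Caps |
|---|---|
| ordinary | $x_k$, then $h_k$ |
| base | $b$, then $x_{n+i}$, then $x_k$, then $h_k$ |
| reset | $x_k$, then each of $i$'s sweep levels, then $h_k$ |

The durations are chosen so that, at the end of the turn,
$$R_i(h_k)=V+v_k,\qquad R_i(x_k)=V+v_k-\mu_k.$$

- In a base turn, the cap at $b$ lasts until $B=V+v_{k-M}+\varepsilon^2-b(c_i+f_k)$. The cap at $x_{n+i}$ lasts $c_i$.
- In a reset turn, the leader also arranges that $G_i(x_l)=(1+\theta)\Pi_l(1)$ at the end, for each of $i$'s sweep levels $l$.

These conditions form a triangular system for the durations. Any negative duration is replaced by zero, though we will show that none occurs against our defectors.

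A cycle *starts ready* if the following hold.

- **(R1)** Each human's parking price has score $V$, and higher prices have score at most $V-\delta$.
- **(R2)** If $i$ owns a sweep level $l$, then $|G_i(x_l)-\Pi_l(1)|\le\delta$. If $i$ owns a reset level $l$, then $V-R_i(x_l)\in[\sigma/2,\sigma]$.
- **(R3)** If $i$ owns level $k$ and $j\ne i$, then $G_j(x_k-\iota)\le(s_k-\kappa)V$ and $G_i(x_k)-G_i(x_k+\iota)\ge\kappa V$.
- **(R4)** $B\le V-1/(2M)$.

### B.4 The humans follow the schedule

Let $b_-$ be $b$ minus $\iota$ times the number of base turns begun so far. Then $b-b_-$ is negligible. We call $[b_-,b+\iota]$ the *base zone*.

**Lemma B.2.** *Suppose that the humans post $1-\iota$ throughout set-up, that set-up uses only caps at levels, and that the first cycle starts ready. Then every cycle starts ready, and the following hold in every turn $k$.*

1. *Each non-owner's only plausible price is its parking price.*
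2. *While the cap is at most $x_k$, the owner's plausible prices are among $x_k$, its old parking price and, in a base turn, the base zone.*
3. *While the cap exceeds $x_k$, the owner's plausible prices are among $x_k$ and $h_k$. The latter is plausible only in the last $3M\mu_k$ units.*
4. *In a base turn, only base-zone prices are plausible for the owner from the start of the second cap until $f_k$ units into the third. None is plausible afterwards. The switching time is accurate up to a negligible error.*

*Proof.* We induct over rounds, so we may assume that all earlier play follows the description. We call the owner's sales at $h_k$ *top sales*. Over any $M$ turns they last at most $3M^2\sigma=3\delta/M$.

Since the defection, a human's rival price has been in the base zone, at some $x_k+\iota$, or at a level owned by someone else. The only other possibilities are $h_k+\iota$ in its own turn, and $h_k$ during another human's top sales.

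Suppose that $0<q<q'$, that $q'$ is at most $j$'s parking price, and that $j$'s rival price has spent time $z$ in $[q,q']$ since the defection. Since $G_j(q')\ge V$, property (H1) gives
$$R_j(q')-R_j(q)=(q'-q)G_j(q')-q\big(G_j(q)-G_j(q')\big)\ge(q'-q)V/2-z.\tag{1}$$

**Step 1: Prices outside the schedule.** Price $0$ is never plausible. Prices below $b_-$ are beaten by (1). Here we use the fact that rivals have never posted $b_-$ when a base turn begins, and that an owner's own prices do not affect its scores. Outside its own base turn, a human's prices up to $b+\iota$ are all excluded in Step 4.

Consider the cell $(x_{k+1}+\iota,\,x_k+\iota]$, where $x_{n+M+1}=b$. For the owner of level $k$, the price $x_k$ beats the rest of the cell, by (1) and (R3). For another human $j$, inequality (1) bounds every score in the cell by $(x_k+\iota)G_j(x_k-\iota)$. This is at most $V-x_k\kappa V+O(1)$, since caps above $b$ last $O(1)$ per cycle. As $\kappa V=L$, the whole cell is implausible.

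Now consider prices above $x_1+\iota$ for a human parked at $h$. Its rival price has been in $(x_1+\iota,h]$ only during top sales since its last turn, and then it was at most $h-d$. Since $dV/2>3\delta/M$, inequality (1) shows that $h$ beats every lower price in this range. Scores at $h$ and above have not changed since that turn. The same holds for the owner until its final cap.

**Step 2: Durations and future levels.** Let $u_k$ be the duration of the cap at $h_k$. The owner's old parking price is at most $Md$ above $h_k$. So $R_i(h_k)$ starts within $2M\delta$ below $V+v_{k-M}$. Using $a_k\ge M^4\delta$, we obtain
$$a_k\le u_k\le\frac{a_k+2M\delta}{h_k}\le(1+\varepsilon)a_k,\qquad x_lu_k\le\Big(1-\frac1{2M}\Big)a_k\ \text{ for every level }l.\tag{2}$$

At the start of turn $k$, let $\rho_l=G_i(x_l)-\Pi_l(k)$ for each $l\ge k$, where $i$ owns $l$. For a reset level, add $c_i$ until $i$'s base turn is over. By (R2), these errors start negligible, and they start at most $\delta$ in size at sweep levels.

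A non-base turn lasts $D_k-\rho_k$, and all of that time counts at every lower level. It thus replaces $\rho_l$ by $\rho_l-\rho_k$. These changes telescope, so a run of such turns at most doubles the largest error. The $M$ base turns keep the errors negligible, by claim 4.

Hence $|\rho_l|\le\varepsilon a_l/10$ always. For $l\le k_1$ this uses $\varepsilon a_l\ge M^2\delta$, and for $l>k_1$ it uses $a_l\ge\xi$. Now apply Lemma B.1, with $k$ the owner's first unfinished turn. It shows that level $l$ is implausible before turn $l$. The only case left is a reset level before the end of its owner's base turn.

**Step 3: Reset levels early in the cycle.** Such a level is at most $e^{1-M}$, and its score starts at least $\sigma/2$ below $V$. The time through turn $k\le k_1$ is at most $3\sum_{j\le k}a_j\le6Ma_k$.

If $k\le M$, then $a_k\le9M^7\sigma$, so the score has risen by less than $\sigma/4$. If $M<k\le k_1$, the human has already gained at least $a_k/3$, which exceeds the rise. During the base turns, $G_i$ at this level has risen by at most $4$, and the human has gained at least $\varepsilon/3$. The level is implausible in each case.

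**Step 4: The base zone.** By (H2) and (1), every human's best score among prices up to $b+\iota$ equals $B$ up to a negligible error. The first $k_1$ turns last at most one unit, so $B<V-1/(3M)$ during them.

Consider a base turn $k$. It starts with $B<V+v_{k-M}$, so the first cap has positive duration. At the end of that cap, $B\ge V+v_{k-M}+\varepsilon^2/2$, so the owner is in the base zone. When the cap at $x_k$ begins, we have, up to negligible errors,
$$B=V+v_{k-M}+\varepsilon^2-bf_k,\qquad R_i(x_k)=V+v_{k-M}+\varepsilon^2-x_kf_k.$$
These quantities rise at rates $b$ and $x_k\ge1/2$, so they cross after $f_k$ units. This proves claim 4.

Throughout the turn, $B\le V+v_{k-M}+2\varepsilon^2$. By (F2), every other human has best score at least $V+v_{k-M}+\varepsilon/(3M)$, and so avoids the base zone. The same comparison gives the starting condition for the next base turn.

In a turn $k>k_1+M$, we have $B\le V+v_{k_1}+2\varepsilon^2+bs_k$. If $s_k\le e^{M/2}$, then (F2) puts this below every human's best score.

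Otherwise, let $y=\ln(s_*/s_k)\in[0,2M/3]$. By (F1) and (F3), every human has completed gains of at least $1-y/M-O(\varepsilon)$. Its best score therefore exceeds $B$ by at least
$$1-\frac yM-\Big(1-\frac1M\Big)e^{-y}-O(\varepsilon)\ \ge\ \frac1M-O(\varepsilon).\tag{3}$$
The inequality holds at both ends of the range, and hence throughout it by concavity.

**Step 5: Durations in a reset turn.** Fix a human $j$ and a level $k$ other than $j$'s reset level. Let $k^-$ be $j$'s last turn before $k$, and put $(x^-,s^-)=(x_{k^-},s_{k^-})$. If there is no such turn, put $k^-=0$ and $(x^-,s^-)=(x_1+2\iota,1)$.

Apart from a cap at $x_k$ in its own reset turn, $j$'s rival price lies in $[x_k-\iota,x^-]$ only in turns $k^-+1,\dots,k$. Excluding that cap,
$$G_j(x_k-\iota)-G_j(x^-)\ \text{ rises over the cycle by at most }\ s_k-s^--\xi+o(\xi).\tag{4}$$

The targets require $G_j$ to rise by $s_l+o(\xi)$ over the cycle at each level $l$ that $j$ owns. For sweep levels this is because $\theta\Pi_l(1)=s_l+O(\theta)$, and for the reset level it follows from (R2). By (2), $G_j(x_1+2\iota)$ rises by $1+o(\xi)$. Comparing with (4), each cap at a sweep level in $j$'s reset turn lasts at least $\xi/2$.

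At $j$'s lowest sweep level $l$, the value $G_j(x_l)$ has already risen by at least $s_l-2-o(1)$ before the reset turn. The caps above the reset level therefore last at most $3$ in total. The whole turn lasts at least $\varepsilon e^{M-1}>4$, so its first cap lasts at least $1$.

**Step 6: Returning to the top.** When the cap first rises above $x_k$,
$$R_i(x_k)\ge V+v_{k-M}+\frac{a_k}{3M}.$$
This follows from (2) for $k\le n$, and from Step 5 for $k>n$. In particular, the cap at $x_k$ has positive duration. By its end, $x_k$ beats both the old parking price and the base zone.

At time $t$ into the final cap, prices above $h_k$ have score at most $V+v_{k-M}+t/2$. This is at least $a_k/(3M)$ below $R_i(x_k)$ at $t=0$ and at $t=u_k$, and hence in between. Prices in $(x_1+\iota,h_k)$ are beaten by $h_k$, by (1).

Finally, $R_i(h_k)-R_i(x_k)$ rises at rate at least $1/(2M)$ and ends at $\mu_k$. So $h_k$ is plausible only in the last $3M\mu_k$ units, and it beats $x_k$ when the turn ends.

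**Step 7: Past levels.** After turn $k$, level $k$ trails its owner's best score by $\mu_k$. Until the owner's next turn or the end of the cycle, its score rises only through top sales. By (F4), it continues to trail by at least $2\mu_k/3$.

In a later non-reset turn $k'$ of the same owner, its score rises only during the final cap. By (2), it ends at least $a_{k'}/(2M)>2\delta$ below the best score. It rises faster than $R_i(x_{k'})$ during that cap and ends lower, so it is lower throughout. Top sales in the next $M-1$ turns add less than $\delta$.

In the owner's reset turn, the score of a sweep level $l$ is constant until the cap reaches $x_l$. It then rises faster than the score of the reset level. By Lemma B.1, it ends at most at $V+1-M^2\delta$, whereas the reset level ends at $V+1-\sigma$. So level $l$ is implausible throughout the turn, and it remains so after the remaining top sales. This completes claims 1–3.

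**Step 8: The next cycle starts ready.** The unit grows by the factor $1+\theta$. Step 6 gives (R1). The reset targets, the bound on top sales and Step 7 give (R2). Inequality (3) gives (R4).

For (R3), Step 5 shows that a non-owner's $G_j(x_k-\iota)$ rises by at most $s_k-\xi/2\le s_k-\kappa$. The owner faces a cap at $x_k$ for at least $\xi/2$ units. Hence $G_i(x_k)-G_i(x_k+\iota)$ rises by at least $\xi/4\ge\kappa$. ∎

### B.5 Completing the proof

**Set-up.** We use the units of the first cycle. The leader caps once at each level. It chooses the durations so that the owner's $G_i(x_k)$ ends at $\Pi_k(1)$ for sweep levels, and at $s_k(V-\sigma)$ for reset levels.

By (H2), the caps at $x_1,\dots,x_k$ must together last $s_kV-G^\circ(x_k)+O(1)$. For $k=1$, this is at least $V/(2M)$. It grows by at least $\xi V/2$ with each further level, because
$$G^\circ(x_k)-G^\circ(x_{k-1})\le N\eta\tau(s_k-s_{k-1}).$$
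So all durations are at least $\xi V/2$. This gives the second part of (R3), and (H2) gives the first because $\eta\omega\gg\kappa$.

Conditions (R1) and (R2) hold by (H3) and by construction. Condition (R4) holds because $B=(1-1/M+o(1))V$. During set-up, scores above $x_1+\iota$ do not change. All other scores only rise towards final values at which they are implausible. The humans therefore stay at $1-\iota$, and Lemma B.2 applies. Set-up takes $O(\tau)=o(T)$ rounds.

**Market price.** In turn $k$, the lowest price is at least $x_k$ for at least $(1-2\varepsilon)a_ks_k$ units. The gains sum to $M$. A cycle therefore yields revenue at least $(1-2\varepsilon)M$ times the increase in the common best score.

Return to the original units, and let $V_{\rm last}$ be the best score at the start of the cycle containing round $T$. At time $T$,
$$(1-o(1))\,bT\le B\le(1+\theta)V_{\rm last}.$$
The completed cycles yield revenue at least $(1-2\varepsilon)M(V_{\rm last}-\tau)$. By (F1),
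$$\mathrm{DefectedPrice}\ge(1-2\varepsilon)Mb-o(1)\ge(1-O(1/M))\,Me^{-M}.$$

**Fewer than $M_0$ humans.** Use the schedule for $M_0$ owners and leave $M_0-M$ of the positions vacant. Vacant levels may carry any label. In a vacant turn $k$, the leader caps at $x_k$ for time $D_{ik}$, which is the same for every human $i$. This changes the humans' scores exactly as planned and creates no top sales. It yields the same revenue bound and preserves the upper bounds on $B$.

Set-up skips the vacant levels. The estimate on $G^\circ$ above then gives $G_j(x_k-\iota)\le(s_k-\xi/2)V$ at each of them. This is the only part of (R3) that they need.

The analysis now bounds the price below by a positive absolute constant for all $2\le M<M_0$. Enlarging $C$ proves Theorem 3.5. ∎

## C Proof of Proposition 4.1

Let $Z_t=\sum_{i\in I}G_{i,t}(\iota)$ and $E=K\Gamma+\tau$. We claim that every human $j$ satisfies
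$$V_{j,t}\le Z_t\le MNK\,V_{j,t}+3ME.$$
The first inequality follows from the monotonicity of $G_j$.

For the second, note that $\mathrm{sh}_i(\iota)>0$ requires all of $i$'s rivals to post positive prices. If $i$ also posts a positive price, then $\mathrm{sh}_j(\iota)\ge1/N$. Such outcomes contribute at most $NG_{j,t}(\iota)\le NKV_{j,t}$ to $G_{i,t}(\iota)$.

Otherwise $i$ posts $0$, which is plausible only while $G_i(\iota)\le K\Gamma$. Since $i$'s draw is independent of its rivals' draws, these outcomes contribute at most $\tau+\Gamma+K\Gamma+1\le3E$. This proves the claim.

Combine the claim with Lemma 3.1. Each maximal interval on which $H_t$ is constant and at least $3\iota$ multiplies $Z+E$ by $O(K)$. There are at most $K-2$ such intervals, and $Z_\tau\le M\tau$.

The expected number of rounds with a positive lowest price, through the end of the last interval, is at most $NZ$. Afterwards, the lowest price exceeds $2\iota$ with probability at most $\Gamma/T$ per round. Total revenue is therefore at most $2T/K+(C_NK)^KE$ for a suitable $C_N$. ∎
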